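# Sharp orders of the decoupling and reverse Burkholder constants for matrix martingales

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider martingales of real $p\times p$ matrices, measured by the $q$-th moment of the operator norm. To analyze one-bit covariance estimation with data-driven dithers, Dirksen and Maly proved two-sided Burkholder–Rosenthal inequalities for such martingales. Their result involves the decoupling constant of the operator norm and the constant of a reverse inequality, and they bounded both by a multiple of $q$ when $q\ge\log p$. We determine both constants up to absolute factors. For all $p$ and $1\le q<\infty$, the decoupling constant has order $\ell/\log\ell$, where $\ell=3+\log_+(p/q)$. The lower bound comes from a martingale on nested random subspaces, which also shows that Hitczenko's universal decoupling constant has no analogue in the Schatten classes. For all $p$ and $2\le q<\infty$, the reverse constant has order $\sqrt q+\log p$. At $q=\log p$, the first bound of Dirksen and Maly can therefore be improved by a factor of order $\log\log p$ and no more, while the second has the optimal order.

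## 1 Introduction

Procedures that adapt to earlier observations lead to sums of dependent random matrices. An example is the one-bit covariance estimator of Dirksen and Maly [4], in which the dither applied to a sample is computed from the preceding samples. A general way to bound such sums is *decoupling* [13]. Let $(\Xi_k)_{k=1}^n$ be random matrices in $\mathbb R^{p\times p}$, adapted to a filtration $(\mathcal F_k)_{k=0}^n$, and let $\mu_k$ be the conditional law of $\Xi_k$ given $\mathcal F_{k-1}$. A *decoupled tangent sequence* $(\Theta_k)$ is obtained by drawing $\Theta_k\sim\mu_k$ independently, conditionally on $\mathcal F_n$. The *decoupling constant* $D_{q,p}$ is the least constant such that

$$\Big\|\sum_{k=1}^n\Xi_k\Big\|_{L^q}\le D_{q,p}\Big\|\sum_{k=1}^n\Theta_k\Big\|_{L^q}\tag{1}$$

for all finite adapted sequences in $L^q$. Here $\|Z\|_{L^q}=(\mathbb E\|Z\|^q)^{1/q}$ and $\|\cdot\|$ is the operator norm. Thus $D_{q,p}$ is the cost of transferring an arbitrary moment bound for independent matrices to adapted ones.

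For martingale differences, put $\mathbb E_k=\mathbb E(\cdot\mid\mathcal F_k)$ and

$$\sigma=\max\Big\{\Big\|\sum_k\mathbb E_{k-1}(\Xi_k^T\Xi_k)\Big\|^{1/2},\ \Big\|\sum_k\mathbb E_{k-1}(\Xi_k\Xi_k^T)\Big\|^{1/2}\Big\}.$$

The *reverse Burkholder constant* $\gamma_{q,p}$ is the least constant such that

$$\|\sigma\|_{L^q}\le\gamma_{q,p}\Big\|\sum_{k=1}^n\Xi_k\Big\|_{L^q}\tag{2}$$

for all finite martingale difference sequences in $L^q$. Our starting point is the following result.

**Theorem 1** ([4, Theorem 6 and its proof]). *Let $q\ge\log p\ge2$. Then $D_{q,p}\lesssim q$ and $\gamma_{q,p}\lesssim q$. If also $q\ge\log n$, then every martingale difference sequence in $\mathbb R^{p\times p}$ satisfies*

$$\Big\|\sum_{k=1}^n\Xi_k\Big\|_{L^q}\lesssim D_{q,p}\Big(\sqrt q\,\|\sigma\|_{L^q}+q\max_k\|\Xi_k\|_{L^q}\Big).\tag{3}$$

One might expect that $D_{q,p}$ is in fact bounded for $q\ge\log p$. Hitczenko [7] proved that $\sup_{q\geq 1}D_{q,1}<\infty$. Applied to each entry, his theorem gives (1) with an absolute constant for diagonal matrices when $q\ge\log p$. Moreover, Peng, Xin and Zhang [17] have proved the particular inequality (3) without the factor $D_{q,p}$. We show that this expectation is false, and we find the order of $D_{q,p}$ and $\gamma_{q,p}$ jointly in $q$ and $p$.

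### 1.1 Notation

The symbols $\lesssim$, $\gtrsim$ and $\simeq$ hide absolute constants. Logarithms are natural, $\log_+=\max\{\log,0\}$, and throughout

$$\ell=3+\log_+(p/q).$$

We write $|x|$ for the Euclidean norm, $\|\cdot\|_{S^r}$ for the Schatten norm, and $\|Z\|_{L^r(S^r)}=(\mathbb E\|Z\|_{S^r}^r)^{1/r}$. The semidefinite order is $\preceq$, and $P_U$ is the orthogonal projection onto $U$. We set $M_k=\sum_{j\le k}\Xi_j$ and $M'=\sum_{k\le n}\Theta_k$. The expectation over $(\Theta_k)$ given $\mathcal F_n$ is $\mathbb E'$. A sequence is *predictable* if its $k$-th term is $\mathcal F_{k-1}$-measurable, and *conditionally symmetric* if every $\mu_k$ is invariant under $Z\mapsto-Z$.

### 1.2 Organization

Section 2 states the results and sketches the arguments. Section 3 discusses earlier work and the origin of the tools. Section 4 contains the proofs.

## 2 Main results

### 2.1 The decoupling constant

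Our first result is a martingale whose norm is always as large as the triangle inequality permits, while its decoupled version stays bounded in $L^q$.

**Theorem 2.** *Let $N\ge2$ be an integer, let $1\le q<\infty$, and let $p\ge\lceil q\rceil(64N^3)^N$. There is a conditionally symmetric martingale difference sequence $(\Xi_k)_{k=1}^N$ of symmetric $p\times p$ matrices, with $\|\Xi_k\|=1$, such that*

$$\Big\|\sum_{k=1}^N\Xi_k\Big\|=N\quad\text{almost surely},\qquad\Big\|\sum_{k=1}^N\Theta_k\Big\|_{L^q}\le3.$$

The main result of this paper is that the example is extremal up to an absolute factor.

**Theorem 3.** *For all $p\ge1$ and $1\le q<\infty$,*

$$D_{q,p}\simeq\frac{\ell}{\log\ell},\qquad \ell=3+\log_+(p/q).$$

*The lower bound persists if (1) is restricted to martingale difference sequences.*

For large $p$, the constant thus has order $\log p/\log\log p$ throughout the range $1\le q\le\sqrt p$. It is bounded precisely when $q\gtrsim p$, which is the range in which a net argument reduces (1) to the scalar case.

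Let $D_q(S^r)$ be the least constant in (1), uniformly over all dimensions, when the operator norm is replaced by the $S^r$-norm.

**Corollary 4.** *For $2\le r<\infty$ and $1\le q<\infty$ we have $D_q(S^r)\gtrsim r/\log r$. Moreover, $D_r(S^r)\simeq r/\log r$.*

In contrast, the $L^r$-decoupling constant of a commutative $L^r$-space is bounded independently of $r$, by [7] and Fubini's theorem. The upper bound in Corollary 4 is a consequence of [9].

Let us sketch the upper bound in Theorem 3. We condition on an event of probability at least $e^{-3q}$ on which $M_n$ has a large eigenvalue, with unit eigenvector $v$. We then reveal information about $v$ over time, so that its conditional covariance never exceeds $I/q$. This costs only $O(q)$ in entropy, regardless of the number of steps. Conditioning and revealing create a drift, which is controlled by the $q$-th moment of the decoupled sum. For the remaining martingale, the covariance bound reduces the relevant matrix entropy from $\log p$ to about $\log(p/q)$.

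### 2.2 The reverse inequality

**Theorem 5.** *For all $p\ge1$ and $2\le q<\infty$,*

$$\gamma_{q,p}\simeq\sqrt q+\log p.$$

The bound of Theorem 1 is therefore sharp at $q\simeq\log p$. For $q\ge\log^2p$, matrices obey (2) with a constant of the same order as scalars.

**Remark 6.** In [4], inequality (2) is deduced from the recoupling inequality $\|M'\|_{L^q}\le C\|M_n\|_{L^q}$. That approach cannot yield Theorem 5, because $C\gtrsim q$ already for $p=1$. See the scalar example in Section 4.6.

The upper bound in Theorem 5 follows from a tail estimate in which the dimension and the confidence level enter additively. We call a predictable sequence $(B_k)_{k=1}^n$ of positive semidefinite matrices a *Carleson sequence* if

$$\mathbb E_j\sum_{k>j}B_k\preceq I\qquad\text{for }0\le j<n.\tag{4}$$

**Theorem 7.** *Let $(B_k)$ be a Carleson sequence in $\mathbb R^{p\times p}$ and let $\theta\ge1$. With probability at least $1-e^{-\theta}$,*

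$$\Big\|\sum_kB_k\Big\|\lesssim\log^2p+\theta.$$

To prove this, we replace the norm by $\beta^{-1}\log\operatorname{Tr}\exp(\beta\,\cdot)$ with $\beta\simeq1/(1+\log p)$, at an additive cost of $O(\log^2p)$. We show that, from any time on, this smoothed norm grows by at most an absolute constant with conditional probability at least $2/3$.

## 3 Related work

### 3.1 Decoupling

Cox and Veraar [3] studied the dependence of Banach space decoupling constants on $q$ and proved the extrapolation bound used in [4]. Garling's example [6] shows that decoupling fails in $c_0$. Cox and Geiss [2] studied the dyadic $L^2$-decoupling constant of $\ell^\infty_p$, which has order $\sqrt{\log p}$. Theorem 2 can be viewed as a noncommutative version of the tree construction in $c_0$. By Hitczenko's theorem, no example with diagonal matrices gives an unbounded lower bound in the range $q\ge\log p$.

The best earlier upper bounds that we know follow from Burkholder–Rosenthal inequalities. An inequality of Peng, Xin and Zhang [17] implies $D_{q,p}\lesssim q/\log q+\log p$ for $q\ge2$. The sharp noncommutative inequality of Jiao, Osękowski, Wu and Zuo [9] implies $D_{q,p}\lesssim q/\log q$ for $q\ge\max\{2,\log p\}$. At $q\simeq\log p$, the latter already gives the upper bound of Theorem 3. Beyond that point both bounds grow with $q$, whereas the true order is nonincreasing.

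Lemma 11 below is a filtered version of correlation rounding, in which correlations are reduced by conditioning on little information; see Raghavendra and Tan [19] and Eldan [5]. We pass from tails to moments by Burkholder's good-$\lambda$ method [1], following the scalar strategy of [7].

### 3.2 Reverse inequalities

For scalars, the order $\sqrt q$ in (2) is classical; see the account in [9]. In $L^q(S^q)$ the optimal order is $q$, by work of Junge and Xu [11] and Randrianantoanina [21]. The factor $\log^2p$ is familiar from the matrix Carleson embedding theorem of Katz [12] and Nazarov, Pisier, Treil and Volberg [16]. In the setting of Theorem 7, the noncommutative $L^r$-inequalities give the bound $(\log p+\theta)^2$.

Both lower-bound examples for Theorem 5 are of a known type, and the matrix example adapts the use of the Hilbert matrix in [11]. Our contribution there is the matching upper bound. Lemma 14 uses the Hardy space duality argument of [18, 10].

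## 4 Proofs

We first record two standard stopping arguments. Sections 4.2–4.4 treat decoupling, and Sections 4.5–4.6 treat the reverse inequality.

### 4.1 Two stopping lemmas

**Lemma 8.** *Let $(X_k)_{k=0}^n$ be real and adapted, with $X_0=0$ and $X_k-X_{k-1}\le1$. Let $a>0$, and suppose that for every $j$*

$$\mathbb P\big(\max_{k\ge j}(X_k-X_j)>a\mid\mathcal F_j\big)\le\varepsilon.$$

*Then $\mathbb P(\max_kX_k>m(a+1))\le\varepsilon^m$ for all integers $m\ge1$.*

*Proof.* The case $m=1$ follows by taking $j=0$. When the process first exceeds $m(a+1)$, its value is at most $m(a+1)+1$. To exceed $(m+1)(a+1)$, it must then gain more than $a$. Condition on the past at that time and use induction. ∎

**Lemma 9.** *Let $s\ge1$ and $\delta>0$, and let $X,Z\ge0$ with $\mathbb EX^s<\infty$. If*

$$\mathbb P(X>2u,\ Z\le\delta u)\le2e^{-3s}\,\mathbb P(X>u)\qquad\text{for all }u>0,$$

*then $\|X\|_{L^s}\le4\delta^{-1}\|Z\|_{L^s}$.*

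*Proof.* Integration against $su^{s-1}du$ gives $2^{-s}\mathbb EX^s\le\delta^{-s}\mathbb EZ^s+2e^{-3s}\mathbb EX^s$. Now use $2e^{-3s}\le2^{-s-1}$. ∎

### 4.2 Proof of Theorem 2

Put $d_k=\lceil q\rceil(64N^3)^{N-k}$ for $0\le k\le N$, and fix a subspace $U_0\subset\mathbb R^p$ of dimension $d_0$. Given the past, let $(U_k,U_k^-)$ be a uniformly distributed pair of mutually orthogonal $d_k$-dimensional subspaces of $U_{k-1}$. Let $\mathcal F_k$ be generated by the first $k$ pairs, and define

$$\Xi_k=P_{U_k}-P_{U_k^-}.$$

This sequence is conditionally symmetric, and $\|\Xi_k\|=1$. Every $\Xi_k$ acts as the identity on $U_N$, so $\|M_N\|=N$.

Now condition on $\mathcal F_N$. The matrix $\Theta_k$ is built from a fresh pair of subspaces of $U_{k-1}$. Their sum $G_k$ is a uniform $2d_k$-dimensional subspace of $U_{k-1}$, and $-P_{G_k}\preceq\Theta_k\preceq P_{G_k}$.

Write $G_k=OG$, where $G$ is fixed and $O$ is a Haar orthogonal map of $U_{k-1}$. Choose $1/4$-nets of the unit spheres of $G$ and $U_k$, of sizes at most $9^{2d_k}$ and $9^{d_k}$. Then $\|P_{G_k}P_{U_k}\|$ is at most twice the maximum of $\langle Ox,y\rangle$ over the nets. The spherical cap estimate $\mathbb P(\langle Ox,y\rangle>t)\le e^{-d_{k-1}t^2/2}$, with $t=1/(2N)$, gives

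$$\mathbb P\big(\|P_{G_k}P_{U_k}\|>1/N\mid\mathcal F_N\big)\le9^{3d_k}e^{-8Nd_k}\le e^{-4Nq}.$$

Suppose that $\|P_{G_k}P_{U_k}\|\le1/N$ for all $k$. For $j>k$ we have $G_j\subset U_{j-1}\subset U_k$, and hence $\|P_{G_k}P_{G_j}\|\le1/N$. Let the columns of $W_k$ be an orthonormal basis of $G_k$. The block matrix $(W_j^TW_k)_{j,k}$ has identity blocks on the diagonal and blocks of norm at most $1/N$ elsewhere. Therefore

$$\|M'\|\le\Big\|\sum_kP_{G_k}\Big\|=\big\|(W_j^TW_k)_{j,k}\big\|\le2.$$

Since $\|M'\|\le N$ always, we obtain

$$\mathbb E\|M'\|^q\le2^q+N^{q+1}e^{-4Nq}\le2^q+1\le3^q.\qquad∎$$

### 4.3 Proof of Theorem 3

We will reduce the upper bound to the following model. Let $\Lambda$ be a finite set with uniform measure $\mu$. Equip $\Omega=\Lambda^n$ with the product measure and the coordinate filtration. Call $(\Xi_k)$ *elementary* if it is conditionally symmetric and each $\Xi_k=f_k(\omega_1,\dots,\omega_k)$ is a symmetric matrix. Its decoupled version is

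$$\Theta_k=f_k(\omega_1,\dots,\omega_{k-1},\omega_k'),\tag{5}$$

where $\omega'$ is an independent copy of $\omega$.

The first lemma turns a moment bound for an independent sum into exponential bounds.

**Lemma 10.** *Let $q\ge1$. Let $\Theta_k$ be independent, symmetrically distributed matrices with $\|\Theta_k\|\le1$ and $\mathbb E\|\sum_k\Theta_k\|^q\le1$. For every unit vector $x$,*

$$\mathbb E\exp\Big(\frac q{96}\sum_k\langle\Theta_kx,x\rangle\Big)\le e^q,\qquad\mathbb E\exp\Big(\frac q{96}\sum_k|\Theta_kx|^2\Big)\le e^q.$$

*Proof.* Let $X_k$ be the partial sums of either series. We verify the hypothesis of Lemma 8 with $a=23$ and $\varepsilon=e^{-q}$.

For the first series, Jensen's inequality gives $\mathbb E|X_n-X_j|^q\le\mathbb E|X_n|^q\le1$. Doob's maximal inequality then bounds the probability in Lemma 8 by $23^{-q}$.

The second series has nonnegative terms. Symmetry and the Khintchine inequality $\mathbb E_\epsilon|\sum\epsilon_ky_k|\ge(\frac13\sum|y_k|^2)^{1/2}$ give $\mathbb E(X_n/3)^{q/2}\le1$. The probability is thus at most $(3/23)^{q/2}\le e^{-q}$.

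In both cases $\mathbb P(X_n>24m)\le e^{-qm}$, and so

$$\mathbb Ee^{qX_n/96}\le\sum_{m\ge0}e^{q(m+1)/4-qm}\le2e^{q/4}\le e^q.\qquad∎$$

Next we construct the enlarged filtration. We write $H$ for Shannon entropy.

**Lemma 11.** *Let $q\geq 1$, and let $v$ be a random unit vector on a finite probability space with measure $\mathbb Q$ and filtration $(\mathcal F_k)_{k=0}^n$. There is a filtration $\mathcal H_k\supset\mathcal F_k$ such that $\operatorname{Cov}(v\mid\mathcal H_k)\preceq I/q$ for $0\le k\le n$ and*

$$\sum_{k=0}^n\big[H(\mathcal H_k)-H(\mathcal H_{k-1}\vee\mathcal F_k)\big]\le3q,\tag{6}$$

*where $\mathcal H_{-1}$ is trivial.*

*Proof.* To construct $\mathcal H_k$, start from $\mathcal A=\mathcal H_{k-1}\vee\mathcal F_k$. Suppose that, on an atom $G$ of $\mathcal A$, the matrix $\operatorname{Cov}(v\mid G)$ has an eigenvalue $s^2>1/q$ with unit eigenvector $x$. Put $Z=\langle v-\mathbb E(v\mid G),x\rangle$, and split $G$ according to the value of $J=\lfloor Z/s+1/2\rfloor$.

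Since $|Z-sJ|\le s/2$, the variance of $Z$ on each new atom is at most $s^2/4$. By the law of total variance, the split increases $\mathbb E|\mathbb E(v\mid\mathcal A)|^2$ by at least

$$\tfrac34s^2\,\mathbb Q(G)\ge\frac{3}{4q}\mathbb Q(G).$$

Also $\mathbb E(|J|\mid G)\le3/2$. Comparing the law of $J$ with the probability weights $2^{-|j|}/3$ on $\mathbb Z$ gives $H(J\mid G)\le\log3+\frac32\log2\le\frac94$. The split thus increases $H(\mathcal A)$ by at most $\frac94\mathbb Q(G)$.

Repeat until no such atom remains, and call the result $\mathcal H_k$. The procedure stops because every split strictly refines a partition of a finite set. During the entire construction, $\mathbb E|\mathbb E(v\mid\mathcal A)|^2$ is nondecreasing and lies in $[0,1]$. The masses of all split atoms, over all $k$, therefore sum to at most $4q/3$. This proves (6). ∎

The factor $\ell/\log\ell$ arises in the following lemma.

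**Lemma 12.** *On a finite probability space with filtration $(\mathcal H_k)_{k=0}^n$, let $v$ be a random unit vector in $\mathbb R^p$ with $\operatorname{Cov}(v\mid\mathcal H_k)\preceq I/q$ for all $k$. Let $(\Delta_k)$ be a martingale difference sequence of symmetric matrices with $\|\Delta_k\|\le2$. Put $W_k=\mathbb E(\Delta_k^2\mid\mathcal H_{k-1})$ and $s^2=\mathbb E\sum_k\langle W_kv,v\rangle$. Then*

$$\mathbb E\sum_k\langle\Delta_kv,v\rangle\le2s+\Big(4+\frac{s^2}2\Big)\frac\ell{\log\ell}.$$

*Proof.* Write $b_k=\mathbb E(v\mid\mathcal H_k)$ and $C_k=\operatorname{Cov}(v\mid\mathcal H_k)$, and let

$$\widetilde C_k=\mathbb E\big((v-b_{k-1})(v-b_{k-1})^T\mid\mathcal H_k\big).$$

Then $\widetilde C_k\succeq C_k$ and $\mathbb E(\widetilde C_k\mid\mathcal H_{k-1})=C_{k-1}$. Since $W_k$ is predictable,

$$s^2=\mathbb E\sum_k|\Delta_kb_{k-1}|^2+\mathbb E\sum_k\operatorname{Tr}(C_{k-1}W_k).\tag{7}$$

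Expanding $v$ around $b_{k-1}$ gives

$$\mathbb E\sum_k\langle\Delta_kv,v\rangle=2\,\mathbb E\sum_k\langle\Delta_kb_{k-1},b_k-b_{k-1}\rangle+\mathbb E\sum_k\operatorname{Tr}(\Delta_k\widetilde C_k).\tag{8}$$

We have $\mathbb E\sum_k|b_k-b_{k-1}|^2\le1$. By Cauchy–Schwarz and (7), the first term on the right is at most $2s$.

For the second term, put $\lambda=\frac12\log\ell$ and $\kappa=\ell/q$. For $C\succeq0$, define

$$\Psi(C)=\inf_{Y\succeq0}\big\{\operatorname{Tr}(CY)+\kappa\operatorname{Tr}e^{-Y}\big\}.$$

This function is nonnegative, nondecreasing, concave and upper semicontinuous. Suppose that $\widetilde C\succeq0$ is random with mean $C\preceq I/q$, and that $\Delta$ is a centered symmetric matrix with $\|\Delta\|\le2$. We claim that

$$\lambda\,\mathbb E\operatorname{Tr}(\Delta\widetilde C)\le\Psi(C)-\mathbb E\Psi(\widetilde C)+\frac\ell4\operatorname{Tr}(C\,\mathbb E\Delta^2).\tag{9}$$

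Assume first that $C$ is invertible, and let $Y=\log(\kappa C^{-1})$. Then $Y\succeq2\lambda I$, and $Y$ is a stationary point of the convex function in the definition of $\Psi(C)$. Hence $\Psi(C)=\operatorname{Tr}(CY)+\operatorname{Tr}C$. As $Y-\lambda\Delta\succeq0$, the definition of $\Psi$ and the Golden–Thompson inequality give

$$\Psi(\widetilde C)\le\operatorname{Tr}\big(\widetilde C(Y-\lambda\Delta)\big)+\kappa\operatorname{Tr}e^{-Y+\lambda\Delta}\le\operatorname{Tr}\big(\widetilde C(Y-\lambda\Delta)\big)+\operatorname{Tr}(Ce^{\lambda\Delta}).$$

For $|x|\le2$ we have $e^{\lambda x}\le1+\lambda x+e^{2\lambda}x^2/4$, and $e^{2\lambda}=\ell$. Taking expectations proves (9).

If $C$ is singular, replace $\widetilde C$ by $(1-\varepsilon)\widetilde C+\varepsilon I/q$ and let $\varepsilon\downarrow0$. Concavity and upper semicontinuity make $\Psi$ continuous along these segments, so (9) follows in this case too.

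The choice $Y=\log_+(p\kappa)I$ and the bound $\operatorname{Tr}C_0\le1$ show that $\Psi(C_0)\le1+\log_+(p\kappa)\le2\ell$. Apply (9) conditionally on $\mathcal H_{k-1}$, use $\Psi(\widetilde C_k)\ge\Psi(C_k)$, and sum over $k$. Together with (7), this yields

$$\lambda\,\mathbb E\sum_k\operatorname{Tr}(\Delta_k\widetilde C_k)\le2\ell+\frac{\ell s^2}4.$$

Substitution in (8) completes the proof. ∎

We now combine the three lemmas.

**Lemma 13.** *There is an absolute constant $c_0$ such that the following holds for all $q\geq1$, with $A=c_0\ell/\log\ell$. If $(\Xi_k)$ is elementary, and if $\max_k\|\Xi_k\|\le1$ and $\mathbb E'\|M'\|^q\le1$ at every $\omega$, then*

$$\mathbb P(\|M_n\|>A)\le2e^{-3q}.$$

*Proof.* The hypotheses also hold for $(-\Xi_k)$. It thus suffices to show that $\Omega_0=\{\lambda_{\max}(M_n)>A\}$ has probability at most $e^{-3q}$. Suppose otherwise. Let $\mathbb Q$ be the uniform measure on $\Omega_0$, and let $v$ be a unit eigenvector of $M_n$ for its largest eigenvalue. Apply Lemma 11 on $(\Omega_0,\mathbb Q)$.

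Let $\nu_k$ be the law of $\omega_k$ under $\mathbb Q$ given $\mathcal H_{k-1}$, and put $K=\sum_k\mathrm{KL}(\nu_k\,\|\,\mu)$. Since $\mathcal H_n$ separates the points of $\Omega_0$, the chain rule and (6) give

$$\log|\Omega_0|=H(\mathcal H_n)\le\sum_{k=1}^nH(\omega_k\mid\mathcal H_{k-1})+3q.$$

Consequently,

$$\mathbb E_{\mathbb Q}K=n\log|\Lambda|-\sum_kH(\omega_k\mid\mathcal H_{k-1})\le\log\frac1{\mathbb P(\Omega_0)}+3q\le6q.\tag{10}$$

Fix $\omega\in\Omega_0$ and a unit vector $x$. We apply the entropy inequality

$$\int h\,d\nu_k\le\mathrm{KL}(\nu_k\,\|\,\mu)+\log\int e^h\,d\mu$$

to $h(y)=\frac q{96}\langle f_k(\omega_{<k},y)x,x\rangle$ and to $h(y)=\frac q{96}|f_k(\omega_{<k},y)x|^2$. For this fixed $\omega$, the matrices (5) satisfy the hypotheses of Lemma 10. In either case, the logarithmic terms therefore sum to at most $q$. Since $x$ is arbitrary and $\omega_{<k}$ is $\mathcal H_{k-1}$-measurable, we obtain

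$$\sum_k\mathbb E_{\mathbb Q}(\Xi_k^{\,i}\mid\mathcal H_{k-1})\preceq96\Big(1+\frac Kq\Big)I,\qquad i=1,2.\tag{11}$$

By (10), the scalar on the right has $\mathbb Q$-mean at most $672$.

Put $\Delta_k=\Xi_k-\mathbb E_{\mathbb Q}(\Xi_k\mid\mathcal H_{k-1})$. Lemma 12 applies under $\mathbb Q$, and (11) with $i=2$ gives $s^2\le672$. Using (11) with $i=1$ for the drift, we find

$$A<\mathbb E_{\mathbb Q}\langle M_nv,v\rangle\le672+2\sqrt{672}+340\,\frac\ell{\log\ell}.$$

This is a contradiction if $c_0$ is large enough. ∎

*Proof of Theorem 3.* **Lower bound.** Put $x=\log(p/q)$. If $x$ is below a suitable absolute constant, then $D_{q,p}\ge1$ suffices. Otherwise, $N=\lfloor x/(10\log x)\rfloor\ge2$ and

$$\log\big(2(64N^3)^N\big)\le10N\log N\le x.\tag{12}$$

Since $\lceil q\rceil\le2q$, Theorem 2 applies and gives $D_{q,p}\ge N/3\gtrsim\ell/\log\ell$.

**Reduction to elementary sequences.** The linear isometry $Z\mapsto\left(\begin{smallmatrix}0&Z\\Z^T&0\end{smallmatrix}\right)$ allows us to assume that all matrices are symmetric. It increases $\ell$ by at most $\log2$.

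Next, $(\Xi_k)$ and $(\Theta_k)$ can be represented in law as $f_k(\omega_0,\dots,\omega_k)$ and $f_k(\omega_0,\dots,\omega_{k-1},\omega_k')$, with independent uniform variables on $[0,1]$. This follows by sampling $\mu_1,(\Xi_1,\mu_2),(\Xi_2,\mu_3),\dots$ successively from their conditional laws; see also [15]. Condition on $\omega_0$ and approximate each $f_k$ in $L^q$ by step functions on a uniform grid. Both sides of (1) converge, so we may work on $\Lambda^n$ with (5).

Finally, $(\Xi_k-\Theta_k)$ is elementary in the variables $(\omega_k,\omega_k')\in\Lambda^2$. Its sum is $M_n-M'$, and its decoupled sum has $L^q$-norm at most $2\|M'\|_{L^q}$. A constant $D$ for elementary sequences thus gives the constant $2D+1$ in general.

**Upper bound.** Let $(\Xi_k)$ be elementary. The sequence

$$T_k=\Big(\mathbb E'\Big\|\sum_{j\le k}\Theta_j\Big\|^q\Big)^{1/q},\qquad T_0=0,$$

is predictable and, by Jensen's inequality, nondecreasing. Put $X=\max_k\|M_k\|$, $Z=\max\{T_n,\max_k\|\Xi_k\|\}$ and $\delta=1/(A+1)$. Given $u>0$, let $\tau$ and $\tau'$ be the first times at which $\|M_k\|$ exceeds $u$ and $2u$. Define

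$$\widehat\Xi_k=\Xi_k\,\mathbf 1\{\tau<k\le\tau',\ T_k\le\delta u\}\,\mathbf 1\{\|\Xi_k\|\le\delta u\}.$$

The first indicator is predictable and the second is even in $\Xi_k$, so this sequence is elementary. Fix $\omega$, and let $m$ be the last index with $T_m\le\delta u$. The contraction principle for independent symmetric summands bounds the conditional $L^q$-norm of the decoupled sum of $(\widehat\Xi_k)$ by $T_m\le\delta u$.

On the event $\{X>2u,\ Z\le\delta u\}$ we have

$$\Big\|\sum_k\widehat\Xi_k\Big\|=\|M_{\tau'}-M_\tau\|>(1-\delta)u=A\delta u.$$

Apply Lemma 13 to $(\widehat\Xi_k/(\delta u))_{k>j}$, conditionally on each $(\omega_1,\dots,\omega_j)$ for which $\tau=j$. Summing over these histories gives

$$\mathbb P(X>2u,\ Z\le\delta u)\le2e^{-3q}\,\mathbb P(X>u).$$

By Lemma 9, $\|M_n\|_{L^q}\le4(A+1)\|Z\|_{L^q}$. The comparison of maxima of tangent sequences and Lévy's inequality [3, Lemmas 2.6 and 2.2] give

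$$\mathbb P\big(\max_k\|\Xi_k\|>u\big)\le2\,\mathbb P\big(\max_k\|\Theta_k\|>u\big)\le4\,\mathbb P(\|M'\|>u).$$

Since $\|T_n\|_{L^q}=\|M'\|_{L^q}$, we conclude that $\|Z\|_{L^q}\le5\|M'\|_{L^q}$. This proves the upper bound. ∎

### 4.4 Proof of Corollary 4

For the lower bound we may assume that $r$ is large. Use the construction of Section 4.2 with $N=\lfloor r/(10\log r)\rfloor$. By (12) with $x=r$, we have $d_0/d_N\le e^r$. The matrix $M_N$ has the eigenvalue $N$ with multiplicity at least $d_N$, while $M'$ has rank at most $d_0$. Hence

$$D_q(S^r)\ge\frac{Nd_N^{1/r}}{3d_0^{1/r}}\ge\frac N{3e}.$$

For the upper bound, the reductions of Section 4.3 again allow us to assume that $(\Xi_k)$ is elementary. For symmetric matrix martingales and $r\geq2$, [9, Theorem 1.1] states that

$$\|M_n\|_{L^r(S^r)}\lesssim\frac r{\log r}\Big[\Big\|\Big(\sum_k\mathbb E_{k-1}\Xi_k^2\Big)^{1/2}\Big\|_{L^r(S^r)}+\Big(\sum_k\mathbb E\|\Xi_k\|_{S^r}^r\Big)^{1/r}\Big].$$

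Both terms in brackets are at most $\|M'\|_{L^r(S^r)}$. For the first, use $\sum_k\mathbb E_{k-1}\Xi_k^2=\mathbb E'[(M')^2]$ and Jensen's inequality. For the second, note that $\Xi_k$ and $\Theta_k$ have the same law, and that iterating the Clarkson–McCarthy inequality gives $\sum_k\|\Theta_k\|_{S^r}^r\le\mathbb E_\epsilon\|\sum_k\epsilon_k\Theta_k\|_{S^r}^r$. ∎

### 4.5 Proof of Theorem 7

For $V\succeq0$ and a positive definite matrix $\rho$ of trace one, define

$$\phi(t)=\|\rho^{t/2}V\rho^{t/2}\|_{S^{1/t}}=\|V^{1/2}\rho^tV^{1/2}\|_{S^{1/t}},\qquad0<t\le1.$$

Since $\|\rho^a\|_{S^{1/a}}=1$ for $0<a\le1$, Hölder's inequality shows that $\phi$ is nonincreasing and that $\phi\le\|V\|$.

We use the noncommutative Stein inequality [18], with the order of its constant from [20, 11]. Identify a sequence $g=(g_k)_{k=1}^n$ of $p\times p$ matrices with the $np\times p$ matrix obtained by stacking its terms. Then, for $1<r\le2$,

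$$\|(\mathbb E_{k-1}g_k)_k\|_{L^r(S^r)}\lesssim\frac1{r-1}\|g\|_{L^r(S^r)}.\tag{13}$$

**Lemma 14.** *Let $V$ be the sum of a Carleson sequence, let $\rho$ be $\mathcal F_0$-measurable, and put $L=1+\log p$. There is an absolute constant $c_1$ such that*

$$\mathbb E_0\,\phi(t)\le c_1\min\{t^{-2},L^2\},\qquad0<t\le1.$$

*Proof.* Conditioning on an event in $\mathcal F_0$ preserves (4), so it suffices to bound $\mathbb E\phi(t)$. Put $h_k=B_k^{1/2}\rho^{t/2}$, and let $r=2/(2-t)$ be the exponent conjugate to $2/t$. Then

$$\mathbb E\phi(t)\le\|h\|_{L^{2/t}(S^{2/t})}^2.$$

We claim that every predictable $g$ with $\|g\|_{L^r(S^r)}\le1$ satisfies

$$\mathbb E\sum_k\operatorname{Tr}(g_k^Th_k)\le\sqrt2.\tag{14}$$

For an arbitrary $g$, replacing $g_k$ by $\mathbb E_{k-1}g_k$ leaves this pairing unchanged, because $h$ is predictable. Thus (14), (13) and duality imply $\mathbb E\phi(t)\lesssim(r-1)^{-2}\lesssim t^{-2}$.

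To prove (14), let $R_k=\varepsilon I+\sum_{j\le k}g_j^Tg_j$ with $\varepsilon>0$. Put $Z_0=0$ and $Z_k=R_k^{1-r/2}$ for $k\ge1$. The sequence $(Z_k)$ is predictable and, by the Löwner–Heinz inequality, nondecreasing. Cauchy–Schwarz bounds the square of the pairing by

$$\Big(\mathbb E\sum_k\operatorname{Tr}(g_k^Tg_kZ_k^{-1})\Big)\Big(\mathbb E\sum_k\operatorname{Tr}(h_k^Th_kZ_k)\Big).$$

Concavity of $R\mapsto\operatorname{Tr}R^{r/2}$ gives

$$\operatorname{Tr}(g_k^Tg_kZ_k^{-1})\le\frac2r\big(\operatorname{Tr}R_k^{r/2}-\operatorname{Tr}R_{k-1}^{r/2}\big),$$

so the first factor is at most $2\,\mathbb E\operatorname{Tr}R_n^{r/2}$. By summation by parts, (4) and Hölder's inequality, the second factor equals

$$\mathbb E\sum_j\operatorname{Tr}\Big((Z_j-Z_{j-1})\,\mathbb E_{j-1}\sum_{k\ge j}h_k^Th_k\Big)\le\mathbb E\operatorname{Tr}(Z_n\rho^t)\le\big(\mathbb E\operatorname{Tr}R_n^{r/2}\big)^{1-t}.$$

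In the last step we used $1-r/2=(1-t)r/2$. Letting $\varepsilon\downarrow0$ proves (14).

Finally, apply the bound $\mathbb E\phi(t)\lesssim t^{-2}$ with $\rho=I/p$ and $t=1/L$. In that case $\phi(t)\ge\|V\|/e$, so $\mathbb E\|V\|\lesssim L^2$. Since $\phi\le\|V\|$ for every $\rho$, the lemma follows. ∎

By Lemma 14, the integral of $\phi$ is typically $O(L)$, although its supremum may have order $L^2$. The next lemma exploits this difference.

**Lemma 15.** *If $\beta>0$ and $\beta\int_0^1\phi(t)\,dt\le1/2$, then*

$$\operatorname{Tr}e^{\log\rho+\beta V}\le1+\beta\sum_{m\ge1}2^{1-m}\phi(1/m).$$

*Proof.* The derivative of the left side in $\beta$ is $\operatorname{Tr}(Ve^{\log\rho+\beta V})$. Inserting the Duhamel series for the exponential and integrating in $\beta$ gives

$$\operatorname{Tr}e^{\log\rho+\beta V}=1+\sum_{m\ge1}\frac{\beta^m}m\int\operatorname{Tr}(V\rho^{t_1}\cdots V\rho^{t_m})\,dt_2\cdots dt_m.$$

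The integral runs over $t_i\ge0$ with $t_1+\dots+t_m=1$; for $m=1$ it is evaluation at $t_1=1$. Hölder's inequality for the matrices $V^{1/2}\rho^{t_i}V^{1/2}$ bounds the integrand by $\prod_i\phi(t_i)$.

This product is symmetric in the $t_i$. We may therefore cancel the factor $1/m$ by restricting its integral to the region where $t_1$ is the largest coordinate. In that region $\phi(t_1)\le\phi(1/m)$. The $m$-th term is thus at most $\beta^m\phi(1/m)(\int_0^1\phi)^{m-1}$, which proves the claim. ∎

*Proof of Theorem 7.* Let $V_k=\sum_{j\le k}B_j$ and $\beta=1/(24c_1L)$, and define

$$X_k=\frac1\beta\log\Big(\frac1p\operatorname{Tr}e^{\beta V_k}\Big).$$

Predictability and (4) give $B_k\preceq I$. Hence $X_0=0$ and $0\le X_k-X_{k-1}\le1$.

Fix $j$, and put $\rho=e^{\beta V_j}/\operatorname{Tr}e^{\beta V_j}$ and $V=V_n-V_j$. Then

$$X_n-X_j=\frac1\beta\log\operatorname{Tr}e^{\log\rho+\beta V}.$$

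Lemma 14, applied from time $j$ on, gives

$$\mathbb E_j\int_0^1\phi(t)\,dt\le2c_1L,\qquad\mathbb E_j\sum_{m\ge1}2^{1-m}\phi(1/m)\le12c_1.$$

By Markov's inequality, with conditional probability at least $2/3$ the integral is at most $12c_1L$ and the sum is at most $72c_1$. On that event, Lemma 15 yields $X_n-X_j\le72c_1$.

Lemma 8 now gives $\mathbb P(X_n>m(72c_1+1))\le3^{-m}$. Take $m=\lceil\theta\rceil$ and use $\|V_n\|\le X_n+\beta^{-1}\log p$. ∎

### 4.6 Proof of Theorem 5

**Upper bound for $q\ge4$.** By transposition, it suffices to treat the first term in the definition of $\sigma$. Put $s=q/2$ and

$$B_k=\mathbb E_{k-1}(\Xi_k^T\Xi_k),\qquad V_k=\sum_{j\le k}B_j,\qquad Y_j=\mathbb E_j\|M_n\|^2.$$

Orthogonality of martingale differences gives

$$\mathbb E_j\sum_{k>j}B_k=\mathbb E_j(M_n^TM_n)-M_j^TM_j\preceq Y_jI.\tag{15}$$

Let $c_2$ be the constant in Theorem 7, and put $\delta^{-1}=c_2(\log^2p+3s)$. For $u>0$, let $\tau$ be the first $k$ with $\|V_k\|>u$. Then $\{\tau=k\}\in\mathcal F_{k-1}$, so

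$$\widehat B_k=B_k\,\mathbf 1\{k\ge\tau,\ Y_{k-1}\le\delta u\}$$

is predictable. We check by backward induction that $\mathbb E_j\sum_{k>j}\widehat B_k\preceq\delta uI$. On $\{Y_j\le\delta u\}$ this follows from (15). On the complement, $\widehat B_{j+1}=0$ and the induction hypothesis applies. Thus $(\widehat B_k/(\delta u))$ is a Carleson sequence.

If $\|V_n\|>2u$ and $\max_jY_j\le\delta u$, then $\sum_k\widehat B_k=V_n-V_{\tau-1}$ has norm greater than $u$. Apply Theorem 7 from time $k-1$ on, conditionally on each event $\{\tau=k\}$. This gives

$$\mathbb P\big(\|V_n\|>2u,\ \max_jY_j\le\delta u\big)\le e^{-3s}\,\mathbb P(\|V_n\|>u).$$

Since $s\ge2$, Lemma 9 and Doob's inequality yield

$$\|V_n\|_{L^{s}}\le8\delta^{-1}\|M_n\|_{L^q}^2\lesssim(\log^2p+q)\|M_n\|_{L^q}^2.$$

Taking square roots gives the desired bound.

**Upper bound for $2\le q\le4$.** In this range the recoupling argument of [4] suffices. We have $\sigma^2\le\mathbb E'\|M'\|^2$, so $\|\sigma\|_{L^q}\le\|M'\|_{L^q}$. Write $\mathrm{UMD}_q(X)$ for the $L^q$-UMD constant of a Banach space $X$, and use primes for conjugate exponents. We need three known facts:

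- $\|M'\|_{L^q(X)}\le\mathrm{UMD}_q(X)\|M_n\|_{L^q(X)}$ for $X$-valued martingales [14, 3].
- $\mathrm{UMD}_q(X)\lesssim(q/r+q'/r')\,\mathrm{UMD}_r(X)$ for $1<q,r<\infty$ [8, Theorem 4.2.3].
- $\mathrm{UMD}_r(S^r)\lesssim r$ for $r\ge2$ [20].

For $r=2+\log p$, the operator norm and the $S^r$-norm differ by a factor of at most $e$. Hence $\gamma_{q,p}\lesssim1+\log p$ in this range.

**The lower bound $\sqrt q$.** Let $n=\lceil q\rceil$. Let $\eta_k$ be independent, equal to $0$ with probability $1/2$ and to each of $\pm1$ with probability $1/4$. Set

$$\Xi_k=\eta_k\,\mathbf 1\{\eta_1=\dots=\eta_{k-1}=0\}\,I.$$

Then $\|M_n\|\le1$. The event $\{\eta_1=\dots=\eta_{n-1}=0\}$ has probability at least $2^{-q}$, and on it $\sigma^2=n/2$. Therefore $\gamma_{q,p}\ge\sqrt{q/8}$.

In the same example, $M'=nI$ with probability at least $8^{-n}$. Hence $\|M'\|_{L^q}\ge q/64$, as asserted in Remark 6.

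**The lower bound $\log p$.** Let $p\ge2$, let $e_k$ be the standard basis vectors, and let $\epsilon_1,\dots,\epsilon_p$ be independent random signs. Define

$$w_k=\sum_{j<k}\frac{\epsilon_j}{k-j}\,e_j,\qquad\Xi_k=\epsilon_k(e_kw_k^T-w_ke_k^T).$$

These are martingale differences. Their sum has zero diagonal and off-diagonal entries $\epsilon_j\epsilon_k/(j-k)$. By Hilbert's inequality, $\|M_p\|\le\pi$.

Since $w_k\perp e_k$, we have $\mathbb E_{k-1}(\Xi_k^T\Xi_k)\succeq w_kw_k^T$. Testing on the unit vector $x=p^{-1/2}\sum_j\epsilon_je_j$ and using Cauchy–Schwarz gives

$$\sigma\ge\Big(\sum_k\langle w_k,x\rangle^2\Big)^{1/2}\ge\frac1p\sum_{j<k}\frac1{k-j}=\sum_{i=2}^p\frac1i\gtrsim\log p.$$

This holds for every choice of signs, so $\gamma_{q,p}\gtrsim\log p$ for all $q$. ∎
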